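# How far can a label-free Rademacher bound be improved? Oracle calls versus convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rademacher Complexity of a class of binary classifiers is computed by fitting artificial labels, and it leads to error bounds that decay as $n^{-1/2}$. We ask whether another complexity term computed in this way can do better. We consider bounds that hold for every class, access the class only through $q$ calls to a weighted empirical risk minimizer, and use the true labels only through the empirical error. For classes of $M\to\infty$ hypotheses, with $\log M=o(n)$ and $q=M^{o(1)}$, every such bound exceeds the empirical error by $(1-o(1))\sqrt{2\log M/n}$ in the worst case, even at zero empirical error. The Rademacher bound is thus optimal, leading constant included, and knowing the input distribution gains exactly a factor $\sqrt2$. For classes with growth function $O(m^d)$, where $d\ge2$ is a fixed integer, and for $q=n^\alpha$ with $0<\alpha<d$, the best worst-case bound at zero empirical error is $n^{-1/2-\alpha/(2d)}$, up to logarithmic factors.

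*Keywords:* Error estimation; Data-dependent bounds; Rademacher complexity; Oracle lower bounds

## 1. Introduction

Vapnik's bounds on the error of a classifier converge at a rate between $n^{-1/2}$ and $n^{-1}$, the fast rate being reached when the empirical error vanishes (Vapnik, 1998). They require the growth function of the hypothesis space, which is often unknown. Data-dependent bounds replace it with a measured quantity. The Rademacher Complexity (Bartlett, Boucheron, & Lugosi, 2002; Bartlett & Mendelson, 2002; Koltchinskii, 2001) is measured by running the training algorithm on random labels, so it needs neither a description of the class nor the true labels.

Oneto, Ghio, Anguita, and Ridella (2013) sharpened the Rademacher bound through its self-bounding property, while keeping the rate $n^{-1/2}$. They set the goal of an effectively computable data-dependent bound whose rate ranges, like Vapnik's, from slow to fast. Later refinements use stronger concentration inequalities and unlabeled samples (Oneto, Ghio, Ridella, & Anguita, 2016; Pellegrina, 2020). Two routes to a fast rate are known. One is to list all the labelings that the class produces on the sample, which is expensive. The other is to localize the complexity around the true labels (Bartlett, Bousquet, & Mendelson, 2005).

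In this paper we determine how close to that goal a complexity term can come without using the labels. We allow any adaptive sequence of $q$ training runs with arbitrary artificial labels and weights, and we require the resulting bound to be valid for every class. All rates below are worst-case over the classes considered.

- For classes of $M$ hypotheses, with $\log M=o(n)$ and $q=M^{o(1)}$, the leading term of the Rademacher bound cannot be improved by any constant factor (Theorem 3.4). If also $\log n=o(\log M)$, decision stumps already show this (Theorem 3.5).
- In the same regime, unlimited unlabeled data improve the optimal term by exactly $\sqrt2$ (Theorems 3.1 and 3.4).
- For growth function $O(m^d)$, with a fixed integer $d\ge2$, and $q=n^\alpha$ with $0<\alpha<d$, the optimal rate at zero empirical error is $n^{-1/2-\alpha/(2d)}$, up to logarithms (Theorems 3.7 and 3.10). The fast rate therefore costs essentially as much as listing all the labelings.

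To our knowledge, neither the lower bounds nor the intermediate rates were known. Hiding a structure from an oracle behind a generic background is an established method, used for value queries to set functions (Mirrokni, Schapira, & Vondrák, 2008) and for optimization oracles in online learning (Hazan & Koren, 2016). The closest uses we know are by Dughmi and Pour (2026) and Okoroafor (2026), who hide hypotheses from an empirical risk minimizer in order to bound the performance of learning algorithms. Our problem concerns error estimation, and it needs sharp control of how much overfitting can be hidden.

Section 2 defines the bounds that we study. Section 3.1 recalls what a single training run achieves, Sections 3.2–3.4 prove the lower bounds, and Section 3.5 constructs a matching bound. Section 4 compares the results.

## 2. The learning framework

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent samples from a distribution $\mu$ on $\mathcal X\times\{-1,+1\}$, and let $\mathcal H$ be a countable class of functions $h:\mathcal X\to\{-1,+1\}$. We write $L(h)$ for the probability of error and $\hat L_n(h)$ for the empirical error. The growth function $\Pi(m)$ is the largest number of patterns that $\mathcal H$ produces on $m$ points. With independent uniform signs $\sigma_i$, the Rademacher Complexity is
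$$\hat{\mathcal R}_n(\mathcal H)=\mathbb E_\sigma\max_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i).$$
The space $\mathcal X$ is infinite, except in Theorem 3.5. The confidence parameter $\delta\in(0,1)$ is fixed, logarithms are natural, and limits are taken as $n\to\infty$.

**Definition 1.** An *oracle* for $\mathcal H$ receives a finitely supported $w:\mathcal X\to\mathbb R$ and returns an $h\in\mathcal H$ that maximizes $\langle w,h\rangle=\sum_xw(x)h(x)$.

This is empirical risk minimization with labels $\operatorname{sign}w(x)$ and weights $|w(x)|$.

**Definition 2.** A *label-free bound with $q$ calls* is a randomized procedure that sees $x_1,\dots,x_n$, makes at most $q$ adaptive oracle calls supported on these points, and outputs a nondecreasing function $B:[0,1]\to\mathbb R$. A *semi-supervised bound* also knows the distribution of $x$ and may place weights anywhere. Neither sees the labels. A bound is *valid* if, for every class, every oracle for it and every $\mu$, with probability at least $1-\delta$,
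$$L(h)\le B(\hat L_n(h)),\qquad\forall h\in\mathcal H.$$

Computation between calls is unrestricted. Validity for every class expresses that the complexity is measured and not known in advance. Any bound that is nondecreasing in $\hat L_n(h)$, and otherwise depends on the data only through Monte Carlo estimates of Rademacher Complexities of the sample or its subsamples, is label-free.

Since $B$ does not depend on the labels, our conclusions about its size hold for every labeling. This includes noiseless labels produced by a member of $\mathcal H$.

## 3. Label-free bounds

### 3.1. What one call achieves

The following result combines standard arguments (Bartlett et al., 2002; Bartlett & Mendelson, 2002).

**Theorem 3.1.** *There is a valid label-free bound with one call which, on classes of at most $M\to\infty$ hypotheses, satisfies with probability $1-o(1)$*
$$B(u)\le u+(1+o(1))\sqrt{2\log M/n},\qquad\forall u.$$
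*There is a valid semi-supervised bound with one call that satisfies the same inequality with $\sqrt{\log M/n}$ in place of $\sqrt{2\log M/n}$.*

*Proof.* Let $D=\sup_h[L(h)-\hat L_n(h)]$ and $R=\max_h\frac1n\sum_i\sigma_ih(x_i)$. Symmetrization gives $\mathbb ED\le\mathbb ER$. Changing one triple $(x_i,y_i,\sigma_i)$ changes $D-R$ by at most $3/n$. By McDiarmid's (1989) inequality, $B(u)=u+R+3\sqrt{\log(1/\delta)/(2n)}$ is valid.

In the semi-supervised case, define $R'$ in the same way from $2n$ fresh inputs. A ghost sample gives
$$\mathbb ED\le\mathbb E\max_h\frac1n\sum_{i\le2n}\sigma_i'\,\mathbf 1\{h(x_i)\ne y_i\}$$
for any sign vector $\sigma'$ that has zero sum and is independent of the data. Obtain $\sigma'$ by changing $|\sum_i\sigma_i|/2$ entries of a uniform sign vector $\sigma$. Each change costs at most $2/n$, so $\mathbb ED\le\mathbb ER'+\sqrt{2/n}$. Now $D-R'$ depends on $3n$ independent variables, with differences at most $1/n$. Hence $B(u)=u+R'+\sqrt{2/n}+\sqrt{3\log(1/\delta)/(2n)}$ is valid.

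Hoeffding's inequality and a union bound give the stated sizes of $R$ and $R'$. ∎

### 3.2. Hiding a family that overfits

A family that can fit arbitrary labels on a set of probability $r$ can have zero empirical error and true error close to $r$. We hide such a family behind a random class. On any given call, its best member resembles a slightly biased random function, and so it rarely beats the best of $M$ random functions.

Let the inputs be uniform on a set $X$ of $N$ points, and let $S$ be the set of sampled inputs. All hypotheses equal $-1$ outside $X$. Fix $0<r\le\epsilon\le1/2$ and $k\in\mathbb N\cup\{\infty\}$. Let $\nu$ be the law of a function whose values on $X$ are independent and equal $+1$ with probability $\epsilon$. Independently of one another and of the inputs, draw:

- functions $h_0,h_1,\dots,h_M$ from $\nu$;
- a set $A\subseteq X$ containing each point independently with probability $r$;
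- tags $\tau_0,\dots,\tau_M$, uniform on $[0,1]$.

Put $\mathcal H=\{h_1,\dots,h_M\}$. Let $\mathcal F$ consist of the functions obtained from $h_0$ by changing at most $k$ values, all in $A$. The function $h_i$, for $i\ge1$, has tag $\tau_i$, and all members of $\mathcal F$ have tag $\tau_0$. The oracles for $\mathcal H$ and $\mathcal H\cup\mathcal F$ return a maximizer with the largest tag.

For an exponent $a>1$, define
$$\Gamma=\max_{|\theta|\le(1-\epsilon)r}\left[\epsilon\Big(1+\frac\theta\epsilon\Big)^a+(1-\epsilon)\Big(1-\frac\theta{1-\epsilon}\Big)^a\right].$$

**Lemma 3.2.** *Fix a positive integer $s\le N$. For each $w$ there is an $f_w\in\mathcal F$, depending only on $(w,h_0,A)$, with the following properties.*

*(i) Its law $\nu_w$ satisfies $\mathbb E_\nu(d\nu_w/d\nu)^a\le\Gamma^s$.*

*(ii) If $w$ has at most $s$ nonzero weights in $X$, then $f_w$ maximizes $\langle w,\cdot\rangle$ over $\mathcal F$. If $\epsilon=1/2$, then for any $w$ it fails to do so with probability at most $\mathbb P\{\mathrm{Bin}(s,r/2)<k\}$.*

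*Proof.* Order $X$ by decreasing $|w(x)|$. Call $x$ *improvable* if $x\in A$ and $w(x)h_0(x)<0$. Scan the first $s$ points and flip $h_0$ at each improvable one, stopping after $k$ flips. Let $f_w$ be the result.

This function is optimal if the scanned points contain the support of $w$ in $X$, or if $k$ flips are made. When $\epsilon=1/2$, points of nonzero weight are independently improvable with probability $r/2$. This proves (ii).

Given $h_0$ and $A$ at the earlier points, the next value of $f_w$ is $+1$ with probability $\epsilon$, $\epsilon+(1-\epsilon)r$ or $\epsilon-\epsilon r$. Given only the earlier values of $f_w$, this probability is therefore $\epsilon+\theta$ with $|\theta|\le(1-\epsilon)r$. After the first $s$ points, $\theta=0$. Write $d\nu_w/d\nu$ as a product of conditional likelihood ratios and integrate its $a$-th power from the last point to the first. Each scanned point contributes a factor of at most $\Gamma$, which proves (i). ∎

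By Hölder's inequality, (i) implies that, for every set $E$ of functions,
$$\mathbb P\{f_w\in E\}\le\Gamma^{s/a}\,\nu(E)^{1-1/a}.\tag{1}$$
The same holds for the pair $(f_w,\tau_0)$, with $\nu$ replaced by the product $\bar\nu$ of $\nu$ and the uniform law.

**Lemma 3.3.** *Consider a procedure with $q$ calls, and suppose that the failure probability in Lemma 3.2(ii) is at most $\eta$ for every call it may make. Run it on $\mathcal H$ and on $\mathcal H\cup\mathcal F$, with the same inputs and internal randomness. The outputs differ with probability at most*
$$q\left(\eta+\Gamma^{s/a}M^{-(1-1/a)}\right).\tag{2}$$

*Proof.* Fix the inputs and the internal randomness, and assume that exactly $q$ calls are made. Let $w_1,\dots,w_q$ be the calls in the run on $\mathcal H$. A tagged function *wins call $j$* if its pair (score under $w_j$, tag) is lexicographically larger than that of the answer in this run. Let $E_j$ be the set of tagged functions that win call $j$ and no earlier call.

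We first show that
$$\mathbb E\,\bar\nu(E_j)\le\frac1{M+1}.\tag{3}$$
Add an independent tagged function $(h_{M+1},\tau_{M+1})$ to $\mathcal H$. If it belongs to $E_j$, then in the run on the enlarged class the first $j-1$ answers are unchanged and the $j$-th has index $M+1$. Permuting the $M+1$ tagged functions does not change what the procedure sees. The index of the $j$-th answer is therefore uniform, which proves (3).

If the outputs differ, there is a first call $j$ won by some member of $\mathcal F$. Suppose that $f_{w_j}$ is optimal in $\mathcal F$ for this call. Then it wins call $j$, and, being in $\mathcal F$, it wins no earlier call. Thus $(f_{w_j},\tau_0)\in E_j$.

Both $w_j$ and $E_j$ are independent of $(h_0,A,\tau_0)$. By (1), Jensen's inequality and (3), the first win occurs at call $j$ with probability at most $\eta+\Gamma^{s/a}M^{-(1-1/a)}$. Sum over $j$. ∎

The counting step (3) is the exchangeability argument familiar from random convex hulls (Efron, 1965) and sample compression.

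### 3.3. Optimality of the Rademacher bound

**Theorem 3.4.** *Let $M\to\infty$ with $\log M=o(n)$, and let $q\le M^\kappa$ for a fixed $\kappa\in[0,1)$. Fix $u\in[0,1/2]$ and $0<c<1-\sqrt\kappa$. For every valid label-free bound with $q$ calls, there are a class of at most $M$ hypotheses, an oracle and an input distribution such that, with probability at least $1-\delta-o(1)$,*
$$B(u)\ge u+c\sqrt{2\log M/n}.\tag{4}$$
*For every valid semi-supervised bound with $q$ calls, the same holds with $c\sqrt{\log M/n}$ in place of $c\sqrt{2\log M/n}$.*

*Proof.* Let $\rho$ be the claimed lower bound on $B(u)-u$. Choose $\xi\in(0,1/2)$ so small that
$$b=\frac{(1+\xi)c}{1-2\xi}<1-\sqrt\kappa.$$
Use the construction of Section 3.2 with
$$\epsilon=\tfrac12,\quad N=n^2,\quad r=\frac\rho{1-2\xi},\quad k=\lceil(1+\xi)rn\rceil,\quad a=\frac1b.$$
Take $s=n$ in the label-free case and $s=\lceil2(1+\xi)^2n\rceil$ in the semi-supervised case. In both cases $r\to0$, $r\sqrt n\to\infty$ and $sr^2/2\le(b^2+o(1))\log M$.

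*The family stays hidden.* We have $\Gamma=\frac12[(1+r)^a+(1-r)^a]$, so $\log\Gamma=(1+o(1))a(a-1)r^2/2$. Consequently,
$$\Gamma^{s/a}\le M^{b(1-b)+o(1)},\qquad q\,\Gamma^{s/a}M^{-(1-b)}\le M^{\kappa-(1-b)^2+o(1)}\to0.\tag{5}$$
In the label-free case $\eta=0$. In the semi-supervised case, the binomial in Lemma 3.2 has mean at least $(1+\xi)^2rn$, so $\eta\le e^{-\Omega(rn)}$. Since $rn/\log M\to\infty$, we get $q\eta\to0$. By Lemma 3.3, the two runs have the same output with probability $1-o(1)$.

*The family overfits.* Put $u'=\max\{u-\xi r,0\}$, and define labels as follows. On $A$, let $y=-h_0(x)$. Outside $A$, let $y=-h_0(x)$ with probability $u'/(1-|A|/N)$, and $y=h_0(x)$ otherwise. If $|A|>N/2$, which has probability $o(1)$, use arbitrary labels.

Let $h$ be $h_0$ flipped on $A\cap S$. With probability $1-o(1)$, the following three statements hold.

- $|A\cap S|\le k$, so $h\in\mathcal F$.
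- $\hat L_n(h)\le u$. Indeed, the number of errors is $\mathrm{Bin}(n,u')$, and $r\sqrt n\to\infty$.
- $|A\setminus S|\ge(1-\xi)rN$, so $L(h)=u'+|A\setminus S|/N\ge u+\rho$.

Apply validity to each realization of $\mathcal H\cup\mathcal F$, its oracle and this distribution. With probability at least $1-\delta-o(1)$, the run on $\mathcal H\cup\mathcal F$ has
$$B(u)\ge B(\hat L_n(h))\ge L(h)\ge u+\rho.$$
The same is then true of the run on $\mathcal H$. Averaging gives a fixed class and oracle with this property. ∎

When $M$ is large enough, one familiar class defeats every label-free bound.

**Theorem 3.5.** *Let the inputs be uniform on $\mathcal X=\{-1,+1\}^M$, and let $\mathcal H$ consist of the $M$ coordinate functions (decision stumps). Assume $\log M=o(n)$ and $n^2q\le M^\kappa$, with $\kappa,u,c$ as in Theorem 3.4. For every valid label-free bound with $q$ calls and every oracle for $\mathcal H$, inequality (4) holds with probability at least $1-\delta-o(1)$.*

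*Proof.* Construct $\mathcal F$ as in the preceding proof, but on $X=\mathcal X$. The sampled inputs are distinct with probability $1-o(1)$. The patterns of the $M$ stumps on the sample are independent and uniform in $\{-1,+1\}^n$.

For $n\ge2$, halfspaces cut out at most $2^{n^2}$ subsets of this cube (Muroga, 1971). A subset of uniform measure at least $n^2/M$ is missed by all the patterns with probability at most $e^{-n^2}$. Thus, with probability $1-o(1)$, simultaneously for all $w$ supported on $S$,
$$\nu\Big\{f:\langle w,f\rangle>\max_{h\in\mathcal H}\langle w,h\rangle\Big\}\le n^2/M.$$

Let the oracle for $\mathcal H\cup\mathcal F$ repeat the answer of the given oracle unless $\mathcal F$ contains a strictly better function. By (1) and the first inequality in (5), the runs differ with probability at most
$$q\,\Gamma^{n/a}(n^2/M)^{1-b}+o(1)\le M^{\kappa-(1-b)^2+o(1)}+o(1)=o(1).$$
The overfitting argument is unchanged. ∎

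### 3.4. Lower bounds for intermediate rates

To withstand more calls, we use many sparse hypotheses. Sparsity keeps the growth function small.

**Lemma 3.6.** *Use the construction with $N=2n$. Assume $q<M$ and $\log M\le2n\epsilon$, and put $\Delta=\log(M/q)$. Every valid semi-supervised bound with $q$ calls satisfies*
$$B(0)\ge\frac\Delta{23}\sqrt{\frac\epsilon{n\log M}}$$
*with probability at least $1-\delta-2e^{-\Delta/64}$ over the random class $\mathcal H$, its tags and the run.*

*Proof.* Take $k=\infty$ and $s=2n$, so that $\eta=0$, and set
$$a=\frac{4\log M}\Delta,\qquad r=\Delta\sqrt{\frac\epsilon{32\,n\log M}}.$$
The assumptions give $a\ge4$, $ar\le\epsilon$ and $rn\ge\Delta/8$. For $|az|\le1$ we have $(1+z)^a\le1+az+a^2z^2$. Hence $\Gamma\le1+a^2r^2/\epsilon$ and $\Gamma^{s/a}\le e^{\Delta/4}$. Since $M^{1/a}=e^{\Delta/4}$, the probability (2) is at most $e^{-\Delta/2}$.

Label the points of $A$ by $-h_0$ and all other points by $h_0$. The function $h\in\mathcal F$ obtained by flipping $h_0$ on $A\cap S$ has $\hat L_n(h)=0$ and $L(h)=|A\setminus S|/(2n)$. At least $n$ points of $X$ are unsampled. By Chernoff's bound, $|A\setminus S|\ge rn/2$ except with probability $e^{-rn/8}\le e^{-\Delta/64}$.

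Validity on $\mathcal H\cup\mathcal F$ and Lemma 3.3 now give $B(0)\ge r/4$ on $\mathcal H$, with the stated probability. Finally, $4\sqrt{32}<23$. ∎

**Theorem 3.7.** *Fix an integer $d\ge2$ and $0<\alpha<d$. There is a constant $C=C(d,\alpha)$ with the following property. For every valid semi-supervised bound with at most $n^\alpha$ calls, there are a class with $\Pi(m)\le Cm^d$ for all $m\ge1$, an oracle and an input distribution such that, with probability at least $1-\delta-o(1)$,*
$$B(0)\ge\frac{n^{-1/2-\alpha/(2d)}}{\log n}.$$

*Proof.* Take $q=\lfloor n^\alpha\rfloor$, $M=\lceil n^\alpha\log n\rceil$ and $\epsilon=M^{-1/d}$. Then $\Delta\to\infty$ and, because $\alpha<d$, Lemma 3.6 applies for large $n$. Its lower bound is at least a constant times $n^{-1/2-\alpha/(2d)}(\log n)^{-3/4}$. By averaging, it remains to show that $\mathcal H$ has the required growth with probability $1-o(1)$.

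For $m\ge1/\epsilon$ we have $\Pi(m)\le M\le m^d$. Let $m<1/\epsilon$, and fix $m$ points of $X$. At most $(m+1)^d\le2^dm^d$ patterns have $d$ or fewer entries equal to $+1$. The number of $h_i$ with more than $d$ such entries is binomial, with mean at most
$$M(m\epsilon)^{d+1}=m^d\cdot m\epsilon.$$
Put $C'=8d/\alpha$, which exceeds $e^2$. The tail bound $\mathbb P\{Z\ge z\}\le(e\,\mathbb EZ/z)^z$ shows that this number reaches $C'm^d$ with probability at most $(m\epsilon/e)^{C'm^d}$.

If $m\le\epsilon^{-1/2}$, this probability is at most $\epsilon^{C'm/2}\le n^{-4m}$. If $m>\epsilon^{-1/2}$, it is at most $e^{-C'm^2}$. For large $n$, both quantities are at most $(2n)^{-2m}$. A union bound over the at most $(2n)^m$ sets of each size $m$ gives total probability $o(1)$. Take $C=2^d+C'$. ∎

The same construction handles a VC dimension that grows with $n$.

**Theorem 3.8.** *Let $d,q$ be positive integers, possibly depending on $n$. Put $\epsilon=\frac13(4n^2q)^{-1/d}$ and assume $n\epsilon\ge d\log n$. For every valid semi-supervised bound with $q$ calls, there are a class of VC dimension at most $d+2$, an oracle and an input distribution such that, with probability at least $1-\delta-o(1)$,*
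$$B(0)\ge\frac1{23}\sqrt{\frac{d\,\epsilon}{n\log n}}.$$

*Proof.* Take $M=\epsilon^{-d}=4n^23^dq$. Then $\log M\le d\log n\le n\epsilon$ and $\Delta\ge\max\{d,2\log n\}$, so Lemma 3.6 gives the inequality.

If $d+3$ points are shattered, their $\binom{d+3}2$ patterns with exactly two entries $-1$ are realized by distinct $h_i$. For a given set of points, this has probability at most $(M\epsilon^{d+1})^{\binom{d+3}2}=\epsilon^{\binom{d+3}2}$. Some set of that size is therefore shattered with probability at most
$$\big(2n\,\epsilon^{(d+2)/2}\big)^{d+3}=\big(2n\epsilon/\sqrt M\big)^{d+3}\le\epsilon^{d+3}\le1/M.$$
Averaging completes the proof. ∎

### 3.5. A bound that attains the intermediate rates

We spend the calls on dividing $\mathcal H$ into cells of small diameter, and then fit random labels within each cell. The estimate for one cell uses sample splitting, in the spirit of the maximal discrepancy (Bartlett et al., 2002).

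**Lemma 3.9.** *Fix a class $\mathcal G$ and $t>0$. Draw $n'$ samples and independent uniform signs $\sigma_i$. Let $J(h)$ be the number of errors of $h$, let $V$ be the largest number of sampled inputs on which two members of $\mathcal G$ disagree, and put*
$$W=\frac12\max_{h,h'\in\mathcal G}\sum_i\sigma_i\big(h(x_i)-h'(x_i)\big).$$
*With probability at least $1-2e^{-t}$,*
$$n'L(h)\le J(h)+W+2\sqrt{t\,(J(h)+2V)}+4t,\qquad\forall h\in\mathcal G.$$

*Proof.* The split $T_\pm=\{i:\sigma_iy_i=\pm1\}$ is independent of the sample. Condition on it, and let $J_\pm(h)$ count the errors on $T_\pm$. Let $h_+$ maximize $|T_-|L(h)-J_+(h)$, and let $h_-$ maximize $|T_+|L(h)-J_-(h)$. If a supremum is not attained, use near-maximizers and pass to the limit.

The function $h_+$ is independent of the samples in $T_-$. By the binomial lower-tail bound, with probability at least $1-e^{-t}$,
$$|T_-|L(h_+)\le J_-(h_+)+\sqrt{2tJ_-(h_+)}+2t.$$
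The symmetric statement holds for $h_-$. Adding the two maximizing inequalities, we obtain for every $h$
$$n'L(h)-J(h)\le(J_--J_+)(h_+)-(J_--J_+)(h_-)+2\sqrt{t\,\big(J_-(h_+)+J_+(h_-)\big)}+4t.$$
Since $(J_--J_+)(g)=\frac12\sum_i\sigma_i(g(x_i)-y_i)$ for every $g$, the difference of the first two terms is at most $W$. Also, $J_-(h_+)+J_+(h_-)\le J(h)+2V$. ∎

Let $q\ge14$ and $K=\lfloor q/14\rfloor$. Divide the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Perform the following two steps, and then repeat them with the halves exchanged.

**Step 1: partition.** A *cell* is the set of hypotheses with prescribed values on an initial segment of the first half. Large weights on that segment restrict the oracle to the cell. Two calls, with weights $2^{-i}$ and with weights $-2^{-i}$ on the $i$-th input, return the lexicographically extreme patterns of the cell on this half. They reveal the first position at which its members disagree.

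Start from the single cell $\mathcal H$. Repeatedly split a cell at this position, choosing a cell for which the position is smallest and breaking ties by a fixed rule. Stop when there are $K$ cells or no cell can be split. This uses at most $4K$ calls, and the partition depends on the data only through the first half.

**Step 2: measure.** For each cell, two calls compute $W$ on the second half. One more call finds the largest number of disagreements, on the second half, with a member of the cell already returned. Twice this number lies between $V$ and $2V$.

The total cost is at most $14K\le q$. Let $\bar W$ and $\bar V$ be the largest values of $W$ and of the estimate of $V$, over the cells of both rounds. Let $K'$ be the larger of the two numbers of cells, and put $t=\log(4K'/\delta)$. The output is
$$B(u)=u+\frac{2\bar W+8t}n+\sqrt{\frac{8t}n\Big(u+\frac{4\bar V}n\Big)}.\tag{6}$$

**Theorem 3.10.** *The bound (6) is valid and label-free. Let $\Lambda\ge\log(4\Pi(n)^2/\delta)$, and let $1\le m\le n/2$ be an integer such that either $\Pi(m)\le q/14$ or $m\le\Lambda$. For every $\mu$, with probability at least $1-\delta$,*
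$$B(u)\le u+\sqrt{\frac{8\Lambda u}n}+\frac{19\,\Lambda}{\sqrt{nm}},\qquad\forall u.$$

*Proof.* In a round with $K_j$ cells, condition on the half that defines them. Apply Lemma 3.9 to every cell on the other half, with parameter $\log(4K_j/\delta)\le t$. The total failure probability over both rounds is at most $\delta$. Each $h$ lies in one cell of each round. Adding its two inequalities and using the concavity of the square root proves validity.

Suppose that $\Pi(m)\le K$. We claim that the members of each cell agree on the first $m$ inputs of the half that defines it. Otherwise Step 1 stopped with $K$ cells, one of which has two patterns on these inputs. By the order of splitting, every split was made at a position at most $m$. Distinct cells then have disjoint sets of patterns on these inputs, which gives $K+1$ patterns, a contradiction.

Condition on the unordered sample. Two patterns that differ in more than $n\Lambda/m$ positions agree on $m$ randomly chosen positions with probability at most $e^{-\Lambda}$. Take a union bound over pairs of patterns and the two rounds. Except with probability $\delta/2$, every cell has diameter at most $n\Lambda/m$ on the sample. If $m\le\Lambda$, this diameter bound is trivial.

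On that event, $\bar V\le2n\Lambda/m$. Hoeffding's inequality and the same union bound give $\bar W\le\Lambda\sqrt{2n/m}$, except with probability $\delta/2$. Also, $K'\le\Pi(n)$, so $t\le\Lambda$. Substitute these estimates into (6) and use $2\sqrt2+8+8<19$. ∎

The procedure needs no knowledge of $\Pi$, $m$ or the VC dimension.

## 4. Comparison of the bounds

**Finite classes.** A class of $M$ hypotheses always has $\hat{\mathcal R}_n(\mathcal H)\le\sqrt{2\log M/n}$. In the setting of Theorem 3.4 with $q=M^{o(1)}$, every valid label-free bound must therefore output
$$B(u)\ge u+c\,\hat{\mathcal R}_n(\mathcal H)$$
on some such class, for any fixed $c<1$, with probability at least $1-\delta-o(1)$.

On that same class, with probability at least $1-\delta$, every hypothesis with no training errors has true error at most $\log(M/\delta)/n$. The fast rate holds, but it cannot be certified. In particular, sharper concentration inequalities cannot change the leading term. Theorem 3.1 shows that both constants in Theorem 3.4 are exact in this regime, and that $2n$ unlabeled points give the whole benefit of knowing the input distribution.

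**Polynomial growth.** Suppose that $\Pi(m)\le Cm^d$ and $q=\lfloor n^\alpha\rfloor$, with $0<\alpha\le d$. Theorem 3.10 applies with $m$ of order $n^{\alpha/d}$ and $\Lambda=O(\log n)$, and gives
$$B(0)=O\big(n^{-1/2-\alpha/(2d)}\log n\big).$$
For integers $d\ge2$ and $\alpha<d$, this matches Theorem 3.7 within a factor $O(\log^2n)$. That lower bound holds even when the input distribution is known.

| Label-free bound | Oracle calls | $B(0)$, up to logarithms |
|---|---|---|
| Rademacher Complexity | $1$ | $n^{-1/2}$ |
| Bound (6), optimal by Theorem 3.7 | $n^\alpha$ | $n^{-1/2-\alpha/(2d)}$ |
| Listing all labelings | $O(n^d)$ | $n^{-1}$ |

The last row follows from Step 1. Attias, Hanneke, and Ramaswami (2025) list all labelings with $O(n^{d+1})$ calls to a weaker oracle, for VC dimension $d$.

**VC dimension.** For VC dimension $1\le d\le n/2$, Sauer's bound $\Pi(m)\le(em/d)^d$ for $m\ge d$ lets us take $\Lambda=2d\log(en/d)+\log(4/\delta)$ and $m$ of order $\min\{n,dq^{1/d}\}$. Hence
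$$B(0)=O\Big(\Big[\sqrt{d/n}\;q^{-1/(2d)}+d/n\Big]\log n\Big).$$
In the range of Theorem 3.8, the upper and lower bounds differ by a factor $n^{O(1/d)}\log^{3/2}n$. This factor is polylogarithmic when $d\ge\log n$.

The construction also limits the estimation of VC dimension by fitting artificial labels (McDonald, Shalizi, & Schervish, 2011; Vapnik, Levin, & Le Cun, 1994). In Theorem 3.8, the class $\mathcal H\cup\mathcal F$ shatters $A$. With probability $1-o(1)$, its VC dimension is thus $\Omega(\sqrt{dn\epsilon/\log n})$, while that of $\mathcal H$ is at most $d+2$. By Lemma 3.3, $q$ calls do not distinguish the two classes.

## 5. Conclusions

For bounds that access the class only by training on artificial labels, the question raised by Oneto et al. (2013) has a quantitative answer. With few training runs, the Rademacher term is already optimal in the worst case. On classes of polynomial growth, every rate between $n^{-1/2}$ and $n^{-1}$ is attainable, and its cost in training runs is determined up to logarithmic factors. A bound that is both cheap and fast must use the labels, as local Rademacher Complexities do, or rely on prior knowledge of the class.

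The lower bounds count oracle calls, and make no claim about algorithms that read a description of the class. The logarithmic gaps remain open, as does the exact exponent at a fixed VC dimension.
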